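\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Estimating Sparse Precision and Structured Covariance Matrices under General Norms: Minimax Rates up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax rates for large covariance and precision matrices have mostly been derived one loss at a time. This paper shows that, for Gaussian data, a single entropy quantity gives the rate under very general losses, up to logarithmic factors.

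For precision matrices with eigenvalues bounded above and below and at most $k$ nonzero entries per column, where $p\ge n$ and $4\log p\le k\le c\sqrt n(\log p)^{-7}$, this holds for every norm invariant under transposition and signed permutations of rows and columns. The entropy is that of a convex hull of sparse matrices. Explicit rates follow for all $\ell_a\to\ell_b$ operator norms.

For covariance classes comparable to a spectrally bounded convex set symmetric about the identity, it holds for every seminorm, within one logarithmic factor that cannot be removed in general. The estimators use exponentially many linear constraints, and no computational efficiency is claimed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An estimate of a covariance or precision matrix is usually an input to a further analysis, and that analysis decides how its error should be measured. Eigenvalue calculations call for the spectral norm. Coordinatewise accuracy of a discriminant direction calls for the $\ell_2\to\ell_\infty$ norm. Total interactions between groups of variables call for the $\ell_\infty\to\ell_1$ norm. One would like to know the best possible accuracy for whichever loss is at hand.

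Sharp answers are known for particular losses. Cai, Liu and Zhou (2016) studied precision matrices with $k=o(\sqrt n(\log p)^{-3/2})$ nonzero entries per column, for $p$ polynomially larger than $n$. They showed that, up to scale, the minimax error under each matrix $\ell_w$ norm is $k\sqrt{(\log p)/n}$, and they also treated the Frobenius norm. Their estimator, ACLIME, imposes linear constraints with individually calibrated thresholds. Their lower bound uses the two-directional method of Cai and Zhou (2012), which was developed because the usual arguments are inadequate for this loss. Sun and Zhang (2013) and Ren et al.\ (2015) obtained rates that do not involve the matrix $\ell_1$ norm of the target. Other structures have needed their own constructions; see Cai, Zhang and Zhou (2010) and the survey of Cai, Ren and Zhou (2016).

These results do not supply a rule for passing from a parameter space and a loss to a rate. Such rules exist at two extremes. When the loss is comparable to the information distance, the rate is determined by metric entropy (Le Cam, 1973; Birg\'e, 1983; Yang and Barron, 1999). For one linear functional over a convex class, it is determined by a modulus of continuity (Donoho and Liu, 1991). Most matrix norms are of neither kind. The aim of this paper is to give a rule that covers them.

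Let $X_1,\dots,X_n$ be i.i.d.\ $N_p(0,\Sigma)$, with $n,p\ge2$, and let $\Omega=\Sigma^{-1}$. An unknown mean would cost one observation. For a class $\cF$ of covariance or precision matrices and a seminorm $\|\cdot\|$, write
\[
\cR(\cF)=\inf_{\hat A}\sup_{A\in\cF}\big(\E\|\hat A-A\|^2\big)^{1/2}.
\]
For a compact set $\Theta$ of matrices and $\sigma,h>0$, let $\varepsilon(h;\Theta,\sigma)$ be the smallest radius for which at most $e^h$ closed $\|\cdot\|$-balls cover
\[
\{A\in\Theta:\ \|A\|_F^2\le\sigma^2h\}.
\]
The quantity that will determine the rates is
\begin{equation}
\label{eq:E}
\cE(\Theta,\sigma)=\sup_{h>0}\varepsilon(h;\Theta,\sigma).
\end{equation}

Fix $\kappa>1$. Let $\cG(k)$ consist of the symmetric $p\times p$ matrices with eigenvalues in $[1/\kappa,\kappa]$ and at most $k$ nonzero entries in each column. We associate with it the polytope
\[
\cK_k=\Big\{A\in\mathbb R^{p\times p}:\ \max_{u,v}|a_{uv}|\le1,\ \ \max_u\sum_v|a_{uv}|\le k,\ \ \max_v\sum_u|a_{uv}|\le k\Big\}.
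\]
This is the convex hull of the $\{0,\pm1\}$ matrices with at most $k$ nonzero entries in each row and column.

A norm on $\mathbb R^{p\times p}$ is called \emph{invariant} if $\|PAQ\|=\|A\|=\|A^T\|$ for all signed permutation matrices $P$ and $Q$. The requirement on $A^T$ is harmless. The norm $\max(\|A\|,\|A^T\|)$ agrees with $\|A\|$ on symmetric matrices, and projecting an estimator onto the parameter space at most doubles its error. Invariant norms therefore cover all $\ell_a\to\ell_b$ operator norms, all unitarily invariant norms, and all elementwise and mixed $\ell_r$ norms.

\begin{theorem}
\label{thm:main}
There are constants $c,C>0$, depending only on $\kappa$, such that if
\begin{equation}
\label{eq:range}
p\ge n\qquad\text{and}\qquad 4\log p\le k\le c\sqrt n\,(\log p)^{-7},
\end{equation}
then for every invariant norm the minimax risk of estimating $\Omega$ satisfies
\[
\frac{c}{\log p}\cdot\frac{\cE(\cK_k,1)}{\sqrt n}\ \le\ \cR(\cG(k))\ \le\ C(\log p)^3\cdot\frac{\cE(\cK_k,1)}{\sqrt n}.
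\]
\end{theorem}

For covariance matrices with a convex structure, no invariance is needed. Call a nonempty set $\Theta\subset\mathbb R^{p\times p}$ a \emph{body} if it is compact and convex, $\Theta=-\Theta$, and its members have spectral norm at most one.

\begin{theorem}
\label{thm:cov}
Let $\Theta$ be a body of symmetric matrices, and let $\cF$ be a class of covariance matrices with $I_p+\kappa^{-1}\Theta\subset\cF\subset I_p+\kappa\Theta$. For all $n,p\ge2$ and every seminorm,
\[
c\,\cE(\Theta,n^{-1/2})\ \le\ \cR(\cF)\ \le\ C\log(np)\,\cE(\Theta,n^{-1/2}),
\]
where $c,C>0$ depend only on $\kappa$.
\end{theorem}

Examples include bandable matrices, Toeplitz matrices with decaying autocovariances, and linear covariance models containing $I_p$, each with spectrum in $[1/M,M]$ for a fixed $M>1$. Proposition~\ref{prop:sharp} shows that the logarithm in Theorem~\ref{thm:cov} is of the right order when $p\ge n$.

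The lower bound in Theorem~\ref{thm:cov} is the familiar local form of Fano's inequality. The new content is that this bound is always attained, up to a logarithm, whatever the loss. Theorem~\ref{thm:main} shows how to recover the same principle for a sparse class: the packing is taken in the convex hull, and its points are realized as mixtures of sparse models. Section~\ref{sec:explicit} evaluates the rate for the $\ell_a\to\ell_b$ norm. With $d=1/a-1/b$, under \eqref{eq:range} and up to logarithms, it is
\[
n^{-1/2}\max\{kp^{-d},\ k^{1-2d},\ k^{1-1/a},\ k^{1/b}\}.
\]
For the losses treated by Cai, Liu and Zhou (2016), their bounds are sharper than ours by logarithmic factors.

Several earlier works are close in aim. Ma and Wu (2015) used the same local packing bound to find rates under all unitarily invariant norms for unstructured and submatrix-sparse models. Neykov (2023) characterized the Euclidean risk of a Gaussian mean under bounded convex constraints. Our estimator for Theorem~\ref{thm:cov} is a polyhedral estimate in the sense of Juditsky and Nemirovski (2020). They proved near-optimality of such estimates in Gaussian observation models when the signal set and the dual unit ball of the loss are spectratopes. We need no such representation, but we lose their computational tractability. Theorem~\ref{thm:cov} may also be read as a constrained analogue of the Sudakov and Dudley inequalities. The proofs borrow the debiasing formula of Jankov\'a and van de Geer (2015), Maurey's sampling argument (Pisier, 1981), and the two-directional idea.

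Section~\ref{sec:method} constructs the estimators. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds, and Section~\ref{sec:explicit} gives the explicit rates. Section~\ref{sec:disc} examines the assumptions. The remaining proofs are in Section~\ref{sec:proofs}.

\section{Methodology}
\label{sec:method}

Write $L=\log p$ and $\langle A,B\rangle=\tr(A^TB)$. The spectral norm is $\|A\|_2$, the largest absolute entry is $|A|_\infty$, and $\|A\|_{S_4}=\|A^TA\|_F^{1/2}$. The unit balls of the Frobenius and nuclear norms are $\mathbb B_F$ and $\mathbb B_*$. Row $u$ of $A$ is $A_u$, and ``length'' means the Euclidean norm $|\cdot|_2$. The matrix $A_{II'}$ agrees with $A$ on $I\times I'$ and is zero elsewhere; a dot stands for the full index set. An invariant norm satisfies $\|A_{II'}\|\le\|A\|$, by averaging over signs. Constants $c,C$ depend at most on $\kappa$.

If $\Theta$ is convex and contains $0$, the definition gives
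\begin{equation}
\label{eq:scale}
\varepsilon(h;s\Theta,t\sigma)\le\max(s,t)\,\varepsilon(h;\Theta,\sigma),\qquad s,t>0,
\end{equation}
and likewise for $\cE$.

The estimators rest on the following geometric fact, which converts coverings into linear constraints.

\begin{lemma}
\label{lem:cut}
Let $\Theta,D_0,\dots,D_J$ be compact convex sets symmetric about $0$, with $\Theta\subset D_J$. Suppose $\Theta\cap D_j$ is covered by $N_j$ balls of radius $\rho_j$ in a seminorm $\|\cdot\|$, with $N_0=1$. Then there are sets of matrices $\mathcal T_j$ with $|\mathcal T_j|\le N_j$ such that every $\Delta\in\Theta$ satisfying
\begin{equation}
\label{eq:poly}
|\langle T,\Delta\rangle|\le\max_{x\in D_{j-1}}\langle T,x\rangle\qquad\text{for all }T\in\mathcal T_j,\ 1\le j\le J,
\end{equation}
has $\|\Delta\|\le2\sum_{j=0}^J\rho_j$.
\end{lemma}

We choose the $D_j$ so that the sampling error obeys \eqref{eq:poly}. Say that a random matrix $W$ has \emph{noise level} $\sigma$ if, for every fixed $T$ and $x>0$,
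\begin{equation}
\label{eq:noise}
\PP\big(|\langle T,W\rangle|>\sigma\sqrt x\,\|T\|_F+\sigma^2x\,\|T\|_2\big)\le2e^{-x}.
\end{equation}
For a standard Gaussian vector $z$ and a symmetric matrix $M$, the variable $z^TMz-\tr M$ exceeds $2\|M\|_F\sqrt x+2\|M\|_2x$ with probability at most $e^{-x}$ (Boucheron, Lugosi and Massart, 2013, Example 2.12). Hence, if $S=n^{-1}\sum X_iX_i^T$ and $\|\Sigma\|_2\le v$ with $v\ge1$, then $S-\Sigma$ has noise level $2v/\sqrt n$. By Hoeffding's inequality, a sum of orthogonal matrices of Frobenius norm at most $\sigma$, with independent random signs, has noise level $\sqrt2\sigma$.

\begin{lemma}
\label{lem:P}
Let $\Theta$ be a body and $\sigma>0$. Put $h_j=4^j/2$, and let $J$ be the least $j\ge0$ with $\sigma^2h_j\ge p$. For every seminorm there is a polyhedron $\cP_\sigma=-\cP_\sigma$ with the following properties.
\begin{enumerate}
\item[(a)] $\|\Delta\|\le4\sum_{j=0}^J\varepsilon(h_j;\Theta,\sigma)$ for all $\Delta\in\Theta\cap\cP_\sigma$.
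\item[(b)] If $t\ge6$ and $W$ has noise level $\sigma/t$, then $\PP(2W\notin\cP_\sigma)\le3e^{-t^2/16}$.
\end{enumerate}
Moreover, every random element $W$ of $\Theta$ with noise level $\sigma\ge1/p$ satisfies
\begin{equation}
\label{eq:inside}
\E\|W\|\le CL\,\cE(\Theta,\sigma).
\end{equation}
\end{lemma}

\noindent\textbf{The covariance estimator.} In the setting of Theorem~\ref{thm:cov}, put $Y=(S-I_p)/(2\kappa)$. For $\theta\in\Theta/2$, let $\tau(\theta)$ be the least positive integer such that $2(Y-\theta)\in\cP_{s/\sqrt n}$ for every integer $s\ge\tau(\theta)$. Let $\hat\theta$ minimize $\tau$ over $\Theta/2$, and set $\hat\Sigma=I_p+2\kappa\hat\theta$. Here and below, ties are broken lexicographically.

\medskip
For the precision matrix we linearize about a preliminary estimate, and this introduces a bias. We measure the bias, and the preliminary error that causes it, in the norms
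\[
\|B\|_{\loc}=\max_{I,I'\ne\emptyset}\frac{\|B_{II'}\|_F}{\max(|I|,|I'|)^{1/2}},\qquad
\|A\|_\diamond=\max_{I\ne\emptyset}\frac{\max(\|A_{I\cdot}\|_{S_4},\|A_{\cdot I}\|_{S_4})}{|I|^{1/4}}.
\]
Both are invariant. Clearly $\|B\|_{\loc}\le\|B\|_2$, and H\"older's inequality for Schatten norms gives
\begin{equation}
\label{eq:holder}
\|\Delta\Sigma\Delta\|_{\loc}\le\|\Sigma\|_2\|\Delta\|_\diamond^2 .
\end{equation}
When the loss is invariant, the constraints can be made to tolerate such a bias.

\begin{lemma}
\label{lem:Q}
Let $\Theta=\gamma\cK_k$ with $0<\gamma k\le1$, and let $\beta\ge1/p$. For every invariant norm there is a polyhedron $\cQ=-\cQ$ with the following properties.
\begin{enumerate}
\item[(a)] $\|\Delta\|\le CL^2\,\cE(\Theta,\beta)$ for all $\Delta\in\Theta\cap\cQ$.
\item[(b)] If $t\ge6$, $W$ has noise level $\beta/t$, and $\|B\|_{\loc}\le\beta/2$, then $\PP(2(W-B)\notin\cQ)\le3e^{-t^2/16}$.
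\end{enumerate}
\end{lemma}

\noindent\textbf{The precision estimator.} Let $m=\lceil\log_2n\rceil$. Form $m+2$ disjoint subsamples of size $n'=\lfloor n/(m+2)\rfloor$, with sample covariance matrices $S_0,\dots,S_{m+1}$. Put
\[
\lambda=C_0L/\sqrt n,\qquad\beta_i=\max(\lambda,2^{1-i}),
\]
where $C_0$ is a large constant depending on $\kappa$. Let $\cQ_i$ be the polyhedron of Lemma~\ref{lem:Q} for $\Theta=4\lambda\cK_k$ and $\beta=\beta_i$. For $i\le m$ it is built for the norm $\|\cdot\|_\diamond$, and for $i=m+1$ it is built for the loss $\|\cdot\|$.

\begin{description}
\item[Step 1: Initial estimate.] Choose $\hat\Omega_0\in\cG(k)$ with $|S_0\hat\Omega_0-I_p|_\infty\le\lambda$.
\item[Step 2: Refinement.] For $i=1,\dots,m+1$, form $Y_i=2\hat\Omega_{i-1}-\hat\Omega_{i-1}S_i\hat\Omega_{i-1}$ and choose $\hat\Omega_i\in\cG(k)$ with
\begin{equation}
\label{eq:feas}
|Y_i-\hat\Omega_i|_\infty\le\lambda,\qquad 2(Y_i-\hat\Omega_i)\in\cQ_i .
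\end{equation}
\end{description}
An infeasible step returns $I_p$. The final estimator is $\hat\Omega=\hat\Omega_{m+1}$.

\begin{remark}
Step 1 uses the CLIME constraint of Cai, Liu and Luo (2011). The first $m$ refinements serve only to reduce the bias. The loss enters in the last one.
\end{remark}

\section{Properties of the Estimators and Minimax Upper Bounds}
\label{sec:upper}

We begin with the covariance estimator, for which the bound is a sum over scales.

\begin{theorem}
\label{thm:covup}
Under the assumptions of Theorem~\ref{thm:cov}, let $J$ be the least $j$ with $h_j\ge np$. Then
\[
\sup_{\Sigma\in\cF}\big(\E\|\hat\Sigma-\Sigma\|^2\big)^{1/2}\le C\sum_{j=0}^J\varepsilon(h_j;\Theta,n^{-1/2})\le C\log(np)\,\cE(\Theta,n^{-1/2}).
\]
\end{theorem}

If the terms decay geometrically on both sides of the largest one, the sum is $O(\cE)$ and no logarithm is lost.

For the precision estimator we need to know that the bias contracts from one round to the next. This will follow from \eqref{eq:holder} and an entropy bound.

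\begin{lemma}
\label{lem:diamond}
Let $\cE_\diamond$ denote \eqref{eq:E} for the norm $\|\cdot\|_\diamond$. If $0<\gamma k\le1$, $\beta\ge1/p$, and $p$ exceeds an absolute constant, then
$\cE_\diamond(\gamma\cK_k,\beta)^2\le CL^2\gamma k\beta$.
\end{lemma}

The right side is linear in $\beta$, with a coefficient that is small under \eqref{eq:range}.

\begin{theorem}
\label{thm:precup}
Under \eqref{eq:range}, for every invariant norm,
\[
\sup_{\Omega\in\cG(k)}\big(\E\|\hat\Omega-\Omega\|^2\big)^{1/2}\le CL^3\,\cE(\cK_k,1)/\sqrt n .
\]
\end{theorem}

\section{Minimax Lower Bounds}
\label{sec:lower}

\subsection{A General Technical Tool}

We use Fano's inequality in the following form; compare Ma and Wu (2015, Proposition 1).

\begin{lemma}
\label{lem:fano}
Let $\Theta$ be compact, and let $Q_A$, $A\in\Theta$, and $Q$ be distributions with $\KL(Q_A\|Q)\le\|A\|_F^2/(4\sigma^2)$. For every estimator $\hat A$ and every $0<\epsilon<\cE(\Theta,\sigma)$,
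\[
\sup_{A\in\Theta}Q_A\big(\|\hat A-A\|\ge\epsilon/2\big)\ge1/10 .
\]
In particular, $\sup_A\E_{Q_A}\|\hat A-A\|\ge\cE(\Theta,\sigma)/20$.
\end{lemma}

In the setting of Theorem~\ref{thm:cov}, take $Q_A=N(0,I_p+c_0A)^{\otimes n}$ with $c_0=\min(1/2,1/\kappa)$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, we have $\KL(Q_A\|Q_0)\le n\|A\|_F^2/8$. Lemma~\ref{lem:fano} and Theorem~\ref{thm:covup} now give Theorem~\ref{thm:cov}.

\subsection{Lower Bound for Sparse Precision Matrices}

Most members of $\cK_k$ are dense, so Lemma~\ref{lem:fano} does not apply to $\cG(k)$ directly.

\begin{theorem}
\label{thm:preclow}
If $p\ge n$ and $4\log p\le k\le\sqrt n$, then for every invariant norm
\[
\inf_{\hat\Omega}\sup_{\Omega\in\cG(k)}\E\|\hat\Omega-\Omega\|\ge c\,\cE(\cK_k,1)/(L\sqrt n).
\]
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:preclow}.} Fix any estimator $\hat\Omega$, and put $\rho=\sqrt n\sup_{\cG(k)}\E\|\hat\Omega-\Omega\|$. We show in four steps that $\cE(\cK_k,1)\le CL\rho$.

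\medskip\noindent\textbf{Step 1: Sparse perturbations.} Let $q=\lfloor p/2\rfloor$. A \emph{corner matrix} is a $p\times p$ matrix supported on $\{1,\dots,q\}\times\{q+1,\dots,2q\}$. It is \emph{admissible} if its entries lie in $[-1,1]$ and each row and column has at most $k-1$ nonzero entries. Define
\[
\Omega(G)=I_p+\eta(G+G^T),\qquad\eta=c_1/\sqrt n,
\]
where $c_1>0$ is a small constant depending on $\kappa$. For admissible $G$ we have $\Omega(G)\in\cG(k)$, because $\eta k\le c_1$. Let $P_G$ be the corresponding law of the sample. Then
\[
\KL(P_G\|P_0)\le Cn\eta^2\|G\|_F^2\le\|G\|_F^2/4 .
\]
The corner block $\hat G$ of $\hat\Omega/\eta$ satisfies $\E_{P_G}\|\hat G-G\|\le\rho/c_1$.

If $G$ is admissible, so is every member of the box $\Theta_G=\{A:|a_{uv}|\le|g_{uv}|\}$. Lemma~\ref{lem:fano} gives $\cE(\Theta_G,1)\le C\rho$. Let $\zeta\circ G$ be $G$ with its entries multiplied by independent random signs. Applying \eqref{eq:inside} and \eqref{eq:scale} to the body $\Theta_G/k$ yields
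\begin{equation}
\label{eq:signs}
\E\|\zeta\circ G\|\le CL\rho .
\end{equation}
Let $\nu$ be the norm of a matrix whose only nonzero entry is $1$. For such a $G$, taking $h=1/2$ in \eqref{eq:E} shows that $\nu/\sqrt2\le\cE(\Theta_G,1)\le C\rho$.

\medskip\noindent\textbf{Step 2: Realizing the convex hull by mixtures.} For a corner matrix $A\in\cK_k$, let $\tilde A$ have independent entries, with $\tilde a_{uv}=\mathrm{sign}(a_{uv})$ with probability $|a_{uv}|/8$ and $\tilde a_{uv}=0$ otherwise. A given row or column has $k$ or more nonzero entries with probability at most $(e/8)^k\le p^{-4}$. So $\tilde A$ is admissible with probability at least $1-p^{-3}$. By symmetrization and \eqref{eq:signs},
\[
\E\|\tilde A-A/8\|\le2\,\E\|\zeta\circ\tilde A\|\le CL\rho+2p^{-3}p^2\nu\le CL\rho .
\]
Condition $\tilde A$ on any event of probability at least $1/2$ on which it is admissible, and let $\bar P_A$ be the resulting mixture of the laws $P_{\tilde A}$. Conditioning at most doubles the expectation above. Therefore
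\begin{equation}
\label{eq:hull}
\E_{\bar P_A}\|8\hat G-A\|\le CL\rho .
\end{equation}

To handle matrices outside the corner, fix a partition of $\{1,\dots,p\}$ into three sets of size at most $q$. It splits any matrix into nine blocks. Each block becomes a corner matrix after fixed permutations of rows and columns.

\medskip\noindent\textbf{Step 3: Matrices with short rows.} This step is a version of the two-directional argument.

\begin{lemma}
\label{lem:tv}
Let $U\in\cK_k$ be a corner matrix whose rows have length at most one. Let $U'$ be $U$ with the sign of one row reversed. If the mixtures are conditioned on admissibility alone, the total variation distance between $\bar P_U$ and $\bar P_{U'}$ is at most $1/2$.
\end{lemma}

For such a $U$, choose $T$ of dual norm one with $\langle T,U\rangle=\|U\|$. Invariance under row signs gives $\|Z\|\ge\sum_u|\langle T_u,Z_u\rangle|$ for every $Z$. Average \eqref{eq:hull} over the matrices $DU$, where $D$ is diagonal with independent random signs. Pairing the two values of each sign and using Lemma~\ref{lem:tv}, we get
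\[
CL\rho\ \ge\ \sum_u\E\big|\langle T_u,8\hat G_u\rangle-d_{uu}\langle T_u,U_u\rangle\big|\ \ge\ \frac12\sum_u|\langle T_u,U_u\rangle|\ \ge\ \frac12\|U\| .
\]
Adding up the nine blocks shows that
\begin{equation}
\label{eq:alpha}
\|U\|\le CL\rho\qquad\text{for every }U\in\cK_k\text{ whose rows have length at most one.}
\end{equation}

\medskip\noindent\textbf{Step 4: Applying Fano's inequality.} Let $A\in\cK_k$ and $H=\|A\|_F^2$. By Lemma~\ref{lem:peel} in Section~\ref{sec:proofs}, we can write $A=A^\circ+U+V^T$ with all three matrices in $\cK_k$. The rows of $U$ and $V$ have length at most $10$, and $A^\circ$ has at most $H/100$ nonzero rows and at most $H/100$ nonzero columns. By \eqref{eq:alpha}, $\|A-A^\circ\|\le CL\rho$.

\begin{lemma}
\label{lem:kl}
Let $H\ge100$. Let $B\in\cK_k$ be a corner matrix with $\|B\|_F^2\le H$, at most $H$ nonzero rows and at most $H$ nonzero columns. Then the conditioning event in Step 2 can be chosen so that $\KL(\bar P_B\|P_0)\le H/36$.
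\end{lemma}

Move each block of $A^\circ$ to the corner, and let $Q_A$ be the product of the nine mixtures from Lemma~\ref{lem:kl}. If $H<100$, then $A^\circ=0$ and we take $Q_A=P_0^{\otimes9}$. In both cases $\KL(Q_A\|P_0^{\otimes9})\le\|A\|_F^2/4$.

Apply $8\hat G$ to each of the nine samples and reassemble the blocks. By \eqref{eq:hull} and the bound on $\|A-A^\circ\|$, this estimates $A$ under $Q_A$ with expected error at most $CL\rho$. Lemma~\ref{lem:fano} gives $\cE(\cK_k,1)\le CL\rho$. \qed

\medskip
Theorems~\ref{thm:precup} and~\ref{thm:preclow} together prove Theorem~\ref{thm:main}.

\section{Explicit Rates for Operator Norms}
\label{sec:explicit}

For $1\le a,b\le\infty$, let $\|A\|_{a\to b}=\sup_{|x|_a\le1}|Ax|_b$.

\begin{theorem}
\label{thm:op}
Assume \eqref{eq:range}. Put $d=1/a-1/b$ and $\psi=\max\{kp^{-d},k^{1-2d},k^{1-1/a},k^{1/b}\}$. Under the loss $\|\cdot\|_{a\to b}$,
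\[
cL^{-1}\,\psi/\sqrt n\ \le\ \cR(\cG(k))\ \le\ CL^{11/2}\,\psi/\sqrt n ,
\]
with constants that do not depend on $a$ or $b$.
\end{theorem}

For $a=b$ we have $\psi=k$, in agreement with Cai, Liu and Zhou (2016). Their upper bound combines sparsity with an entrywise error bound. Those two properties alone cannot give an error below $k^{1-d}/\sqrt n$, the norm of a $k\times k$ block with entries $n^{-1/2}$. When $1<a<b<\infty$, the quantity $\psi$ is smaller than $k^{1-d}$ by a positive power of $k$. For such losses and polynomially large $k$, entrywise accuracy is not enough to reach the optimal rate.

\section{Discussions}
\label{sec:disc}

The gap in Theorem~\ref{thm:cov} is a real limitation of the quantity $\cE$.

\begin{proposition}
\label{prop:sharp}
Let $p\ge4$, let $\Theta$ be the set of diagonal matrices with entries in $[-1,1]$, and let $\cF=I_p+\Theta/2$. There is a seminorm for which $\cE(\Theta,n^{-1/2})\le9/\sqrt n$ and $\cR(\cF)\ge c(\log p)/\sqrt n$.
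\end{proposition}

Theorem~\ref{thm:main}, unlike Theorem~\ref{thm:cov}, does not extend to all seminorms. Inversion is nonlinear, and some losses add up its second-order effects.

\begin{proposition}
\label{prop:trace}
Let $p$ be even and $k\ge2$. For the seminorm $|\tr A|$, we have $\cE(\cK_k,1)\le C\sqrt p$ and $\cR(\cG(k))\ge cp/n$.
\end{proposition}

Thus the upper bound of Theorem~\ref{thm:main} fails for this seminorm when $p/n\gg L^6$.

Cai, Liu and Zhou (2016) define their class of $k$-sparse matrices by a bound $M_1>1$ on the condition number and a bound $M_{n,p}$ on the matrix $\ell_1$ norm. Theorem~\ref{thm:main} holds for that class with both sides multiplied by $M_{n,p}$ and with constants depending on $M_1$. For the lower bound, use the matrices $M_{n,p}\Omega(G)/2$. For the upper bound, compute $s=\min(1/\hat\sigma_{11},2M_{n,p})$ from half of the sample, and estimate $\Omega/s$ from the other half. Outside an event of probability at most $2e^{-cn}$, this matrix lies in $\cG(k)$ with $\kappa=2M_1$.

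We have not tried to optimize the powers of $\log p$ in Theorem~\ref{thm:main}. The estimators depend on the class and on the loss, and we give no efficient algorithm for them. The range $k\gg\sqrt n$ is not covered by Theorem~\ref{thm:main}, and convex classes far from centrally symmetric are not covered by Theorem~\ref{thm:cov}.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:cut} and Additional Technical Lemmas}

\noindent\textbf{Proof of Lemma~\ref{lem:cut}.} We construct compact convex sets $\Theta=K_0\supset K_1\supset\dots\supset K_J$, in this order. Suppose $K_{j-1}$ is given. Consider each ball $\mathbb B$ in the covering of $\Theta\cap D_j$. If $K_{j-1}\cap\mathbb B$ is nonempty and disjoint from $D_{j-1}$, the separation theorem provides $T$ with
\[
\langle T,y\rangle>\max_{x\in D_{j-1}}\langle T,x\rangle\qquad\text{for all }y\in K_{j-1}\cap\mathbb B .
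\]
Put this $T$ in $\mathcal T_j$. Let $K_j$ be the set of points of $K_{j-1}$ that satisfy \eqref{eq:poly} for all $T\in\mathcal T_j$.

Now let $y\in K_j\cap D_j$. It lies in some ball $\mathbb B$ of the $j$th covering. That ball produced no constraint, since $y$ would violate it. Hence $K_{j-1}\cap\mathbb B$ meets $D_{j-1}$. So there is $y'\in K_{j-1}\cap D_{j-1}$ with $\|y-y'\|\le2\rho_j$.

Any $\Delta$ as in the statement lies in $K_J\cap D_J$. Repeating the last step for $j=J,\dots,1$ leads to a point of $\Theta\cap D_0$. This set contains $0$ and lies in one ball of radius $\rho_0$, so that point has seminorm at most $2\rho_0$. The triangle inequality completes the proof. \qed

\begin{lemma}
\label{lem:peel}
For any matrix $A$ and $\delta>0$, there is a decomposition $A=A_{II'}+U+V^T$ into matrices with disjoint supports such that the rows of $U$ and $V$ have length at most $\delta$ and $\max(|I|,|I'|)\le\|A_{II'}\|_F^2/\delta^2$.
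\end{lemma}

\noindent\textbf{Proof.} As long as the current matrix has a nonzero row or column of length at most $\delta$, remove it. Place removed rows in $U$ and removed columns in $V^T$. Each row and column is removed at most once. Let $I$ and $I'$ index the nonzero rows and columns that remain. All of these have length greater than $\delta$. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:fano}.} Choose $h$ with $\varepsilon(h;\Theta,\sigma)>\epsilon$. A maximal subset of $\Theta\cap\sigma\sqrt h\,\mathbb B_F$ with pairwise distances greater than $\epsilon$ has $M>e^h$ points, so $M\ge2$. Under the uniform prior on these points, the mutual information is at most $h/4\le(\log M)/4$.

If some decoder had average error probability at most $1/10$, Fano's inequality would give $\frac34\log M\le0.33+\frac1{10}\log M$. This is false for $M\ge2$. Apply this conclusion to the decoder that returns the point nearest to $\hat A$. \qed

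\subsection{Proof of Lemmas \ref{lem:P} and \ref{lem:Q}}

\noindent\textbf{Proof of Lemma~\ref{lem:P}.} Let $r_j=\sigma\sqrt{h_j}$ and $D_j=r_j\mathbb B_F+r_j^2\mathbb B_*$, so that
\[
\max_{x\in D_j}\langle T,x\rangle=r_j\|T\|_F+r_j^2\|T\|_2 .
\]
Since $r_J\ge\sqrt p$, we have $\Theta\subset D_J$. For $\Delta\in\Theta\cap D_j$, taking $T=\Delta$ gives $\|\Delta\|_F^2\le r_j\|\Delta\|_F+r_j^2$, and so $\|\Delta\|_F\le2r_j$. By \eqref{eq:scale}, Lemma~\ref{lem:cut} applies with $N_j=\lfloor e^{h_j}\rfloor$ and $\rho_j=2\varepsilon(h_j;\Theta,\sigma)$. Note that $N_0=1$. Let $\cP_\sigma$ be the polyhedron defined by \eqref{eq:poly}. This proves (a).

For $T\in\mathcal T_j$, use \eqref{eq:noise} with $x=t^2h_j/16$, for which $(\sigma/t)\sqrt x=r_{j-1}/2$. A union bound gives, for $t\ge6$,
\[
\PP(2W\notin\cP_\sigma)\le\sum_{j\ge1}2\exp(h_j-t^2h_j/16)\le\sum_{j\ge1}2\exp(-t^2h_j/32)\le3e^{-t^2/16}.
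\]

For \eqref{eq:inside}, apply (a) and (b) to $\cP_{t\sigma}$, which has at most $CL$ levels. By \eqref{eq:scale}, $\|W\|\le CLt\,\cE(\Theta,\sigma)$ with probability at least $1-3e^{-t^2/16}$. Integrate over $t$. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:Q}.} The set $\Theta$ is a body, because the spectral norm is at most the largest absolute row or column sum. Suppose $U\in\Theta$ has rows of length at most $2\beta$. Giving its rows independent random signs produces a random element of $\Theta$ with the same norm and with noise level $3\beta$. So \eqref{eq:inside} gives
\begin{equation}
\label{eq:short}
\|U\|\le CL\,\cE(\Theta,\beta).
\end{equation}

Let $r_j=\beta\sqrt{h_j}$, let $J\le CL$ be the first index with $r_J\ge\sqrt p$, and put
\[
D_j=r_j\mathbb B_F+r_j^2\mathbb B_*+\{B:\|B\|_{\loc}\le\beta\}.
\]
Decompose $\Delta\in\Theta\cap D_j$ by Lemma~\ref{lem:peel} with $\delta=2\beta$, and write $F=\|\Delta_{II'}\|_F$. Then
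\[
F^2=\langle\Delta_{II'},\Delta\rangle\le r_jF+r_j^2+F\beta\max(|I|,|I'|)^{1/2}\le r_jF+r_j^2+F^2/2 .
\]
Hence $\Delta_{II'}\in\Theta\cap3r_j\mathbb B_F$. The other two pieces obey \eqref{eq:short}. It follows that $\Theta\cap D_j$ is covered by at most $e^{h_j}$ balls of radius $CL\,\cE(\Theta,\beta)$. Lemma~\ref{lem:cut} gives (a).

The thresholds in \eqref{eq:poly} are now those of Lemma~\ref{lem:P} plus $\max\{\langle T,B'\rangle:\|B'\|_{\loc}\le\beta\}$. The added term absorbs $2B$. The same union bound as before controls $2W$, which gives (b). \qed

\subsection{Proof of Lemma \ref{lem:diamond}}

After dividing by $\beta$, the matrices have absolute row and column sums at most $R=\gamma k/\beta\le p$. Fix $h>0$. We partition those with $\|A\|_F^2\le h$ into at most $e^h$ sets of $\|\cdot\|_\diamond$-diameter at most $CL\sqrt R$.

Put row $u$ in group $0$ if $|A_u|_2^2\le32L^2$, and in group $g\ge1$ if $2^{g+4}L^2<|A_u|_2^2\le2^{g+5}L^2$. There are at most $CL$ groups. For a row in group $g\ge1$, draw $s_g=\lceil2^gL\rceil$ independent vectors. Each equals $R\,\mathrm{sign}(a_{uv})e_v$ with probability $|a_{uv}|/R$, for $1\le v\le p$, and is zero with the remaining probability. Approximate the row by the average of these vectors. Approximate rows in group $0$ by zero.

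We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centered $p\times p$ matrices with $\|Z_i\|_2\le K$, and with $\|\sum\E Z_iZ_i^T\|_2$ and $\|\sum\E Z_i^TZ_i\|_2$ at most $v$, it states that
\[
\PP\big(\|\textstyle\sum Z_i\|_2\ge x\big)\le2p\exp\{-x^2/(2v+2Kx/3)\}.
\]
For the approximation error on group $g\ge1$, the row and column sum bounds allow $K=2R/s_g$ and $v=R^2/s_g$. So some outcome of the draws has spectral error at most $CR2^{-g/2}$ on that group. Fix such an outcome for each group. The same bound holds on group $0$, since $\|A\|_2\le R$.

Record the row, group and outcome of every draw. There are at most $h/(8L)$ draws, because $s_g\le|A_u|_2^2/(8L)$. Each record, allowing for a blank, takes at most $p^4$ values. The number of possible lists is therefore at most $p^{4\lfloor h/(8L)\rfloor}\le e^{h/2}$.

Let $\Delta$ be the difference of two matrices with the same list. They have the same groups. Let $\Delta^g$ be the part of $\Delta$ in group $g$. Then $\|\Delta^g\|_2\le CR2^{-g/2}$, and the rows of $\Delta^g$ have length at most $C2^{g/2}L$. For every $I$,
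\[
\|\Delta_{I\cdot}\|_{S_4}^2=\Big\|\sum_g(\Delta^g_{I\cdot})^T\Delta^g_{I\cdot}\Big\|_F\le\sum_g\|\Delta^g\|_2\|\Delta^g_{I\cdot}\|_F\le CL^2R\,|I|^{1/2}.
\]
Make a second list for $A^T$. The pair of lists defines the required partition. Multiplying by $\beta$ finishes the proof. \qed

\subsection{Proof of Theorems \ref{thm:covup} and \ref{thm:precup}}

\noindent\textbf{Proof of Theorem~\ref{thm:covup}.} Let $\theta=(\Sigma-I_p)/(2\kappa)\in\Theta/2$. The matrix $Y-\theta$ has noise level $2/\sqrt n$. By Lemma~\ref{lem:P}(b), $\PP(\tau(\theta)>t)\le\sum_{s\ge t}3e^{-s^2/64}$ for integers $t\ge12$. Thus $\E\tau(\theta)^2\le C$.

Both $2(Y-\theta)$ and $2(Y-\hat\theta)$ belong to $\cP_{\tau(\theta)/\sqrt n}$. By symmetry and convexity so does $\hat\theta-\theta$, which also belongs to $\Theta$. Lemma~\ref{lem:P}(a) and \eqref{eq:scale} give
$\|\hat\theta-\theta\|\le4\tau(\theta)\sum_{j\le J}\varepsilon(h_j;\Theta,n^{-1/2})$. \qed

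\medskip\noindent\textbf{Proof of Theorem~\ref{thm:precup}.} We choose $C_0$ first and then the constant in \eqref{eq:range}. So $L^6k\lambda$ is as small, and $p$ as large, as needed. With $\Delta_i=\hat\Omega_i-\Omega$,
\[
Y_i=\Omega+W_i-B_i,\qquad W_i=-\hat\Omega_{i-1}(S_i-\Sigma)\hat\Omega_{i-1},\qquad B_i=\Delta_{i-1}\Sigma\Delta_{i-1}.
\]
Given the earlier subsamples, $-W_i$ is a centered sample covariance matrix whose population matrix has spectral norm at most $\kappa^3$. Since $n'\ge cn/L$, a large $C_0$ makes its noise level at most $\lambda/t$ with $t=16\sqrt L$. By \eqref{eq:noise} and Lemma~\ref{lem:Q}(b), the following hold together with probability at least $1-p^{-6}$:
\begin{itemize}
\item $|S_0-\Sigma|_\infty\le\lambda$ and $|S_0\Omega-I_p|_\infty\le\lambda$;
\item $|W_i|_\infty\le\lambda/2$ for every $i$;
\item $2(W_i-B_i)\in\cQ_i$ for every $i$ with $\|B_i\|_{\loc}\le\beta_i/2$.
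\end{itemize}
We work on this event. Step 1 is feasible. A column $z$ of $\Delta_0$ has at most $2k$ nonzero entries, so
\[
(\kappa^{-1}-2k\lambda)|z|_2^2\le z^TS_0z\le2\lambda\sqrt{2k}\,|z|_2 .
\]
Hence $|z|_2\le6\kappa\sqrt k\lambda$, and $\|B_1\|_{\loc}\le\kappa\|\Delta_0\|_2^2\le Ck^2\lambda^2\le\beta_1/2$.

Suppose inductively that the columns of $\Delta_{i-1}$ have length at most $6\kappa\sqrt k\lambda$ and that $\|B_i\|_{\loc}\le\beta_i/2$. Then $|B_i|_\infty\le Ck\lambda^2\le\lambda/2$, so $\Omega$ satisfies \eqref{eq:feas}. It follows that $|\Delta_i|_\infty\le2\lambda$ and
\[
\Delta_i\in4\lambda\cK_k\cap\cQ_i .
\]
In particular, the column bound holds for $\Delta_i$. If $i\le m$, then \eqref{eq:holder} and Lemmas~\ref{lem:Q}(a) and~\ref{lem:diamond} give
\[
\|B_{i+1}\|_{\loc}\le\kappa\|\Delta_i\|_\diamond^2\le CL^6k\lambda\,\beta_i\le\beta_i/4\le\beta_{i+1}/2 .
\]
This completes the induction. Since $\beta_{m+1}=\lambda$, the last round yields
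\[
\|\hat\Omega-\Omega\|\le CL^2\,\cE(4\lambda\cK_k,\lambda)\le CL^3\,\cE(\cK_k,1)/\sqrt n .
\]

Off the event, the loss is at most $\kappa p^2\nu$, where $\nu$ is the norm of a matrix with a single unit entry. Taking $h=1/2$ in \eqref{eq:E} shows $\nu\le\sqrt2\,\cE(\cK_k,1)$. The contribution to the squared risk is at most $Cp^{-2}\cE(\cK_k,1)^2$, which is negligible because $p\ge n$. \qed

\subsection{Proof of Lemmas \ref{lem:tv} and \ref{lem:kl}}

For admissible $G_0,G,G'$, a Gaussian integral gives
\begin{equation}
\label{eq:cross}
\int\frac{dP_G\,dP_{G'}}{dP_{G_0}}=\left[\frac{\det\Omega(G)\,\det\Omega(G')}{\det\Omega(G_0)\,\det\Omega(G+G'-G_0)}\right]^{n/2}.
\end{equation}
We also use $x\le-\log(1-x)\le x+x^2$ on $[0,1/2]$ and $e^x-1\le2x$ on $[0,1]$.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:tv}.} Let $u$ be the reversed row. Admissibility does not depend on signs, so the other rows have the same law in both mixtures. Condition on them, and let $G_0$ consist of these rows together with a zero row $u$. It suffices to show that each conditional mixture is within total variation distance $1/4$ of $P_{G_0}$.

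Put $\Gamma=\Omega(G_0)^{-1}$, and let $M$ be the matrix of absolute values of its entries. By the Neumann series, the symmetric matrix $M$ has row sums at most $2$. Inserting a vector $g$ as row $u$ multiplies $\det\Omega(G_0)$ by $1-\eta^2g^T\Gamma g$. Take two such rows $g,g'$, with support indicator vectors $\xi,\xi'$. Since $|g+g'|_2^2\le4k$ and $k^2\le n$, the quantity \eqref{eq:cross} is at most
\[
\exp\big(c_1^2\,g^T\Gamma g'+32c_1^4k^2/n\big)\le\exp\big(c_1^2\,\xi^TM\xi'+32c_1^4\big).
\]

The vector $\xi$ is a product Bernoulli vector, with means $\pi_v=|U_{uv}|/8$, conditioned on a decreasing event. By Harris's inequality, removing this conditioning can only increase the mean of an increasing function. The entries of $M\xi'$ and $M\pi$ lie in $[0,2]$. Integrating over $\xi$ and then $\xi'$ therefore gives
\[
\E\exp(c_1^2\,\xi^TM\xi')\le\E\exp(2c_1^2\,\pi^TM\xi')\le\exp(4c_1^2\,\pi^TM\pi)\le e^{c_1^2},
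\]
where the last step uses $|\pi|_2\le1/8$. So the $\chi^2$ divergence from $P_{G_0}$ is at most $\exp(c_1^2+32c_1^4)-1$. For small $c_1$ this is at most $1/4$, and the total variation distance is then at most $1/4$. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:kl}.} The rows of $\tilde B$ are independent, so
\[
\E\|\tilde B\|_{S_4}^4\le\|\E\tilde B^T\tilde B\|_F^2+\sum_u\E|\tilde B_u|_2^4 .
\]
The matrix $\E\tilde B^T\tilde B$ equals $B^TB/64$ plus a diagonal matrix with at most $H$ nonzero entries, each in $[0,k/8]$. Also $\|B^TB\|_F\le k\sqrt H$ and $\E|\tilde B_u|_2^4\le k/8+k^2/64$. Hence $\E\|\tilde B\|_{S_4}^4\le k^2H/4$. We condition on the event that $\tilde B$ is admissible and $\|\tilde B\|_{S_4}^4\le k^2H$. Its probability is at least $1/2$.

For a corner matrix $G$, $\det\Omega(G)=\det(I_p-\eta^2G^TG)$. So for $G_0=0$ and $G,G'$ in the conditioning event, \eqref{eq:cross} is at most
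\[
\exp\Big(c_1^2\langle G,G'\rangle+\frac{c_1^4}{2n}\|G+G'\|_{S_4}^4\Big)\le\exp\big(c_1^2\langle G,G'\rangle+8c_1^4H\big).
\]
Without conditioning, the inner product of two independent copies of $\tilde B$ is a sum of independent Bernoulli variables with total mean at most $H/64$. Conditioning both copies costs a factor of at most $4$. Therefore
\[
\KL(\bar P_B\|P_0)\le\log\big(1+\chi^2(\bar P_B\|P_0)\big)\le\log4+(c_1^2+8c_1^4)H .
\]
For $H\ge100$ we have $\log4\le H/72$. The second term is at most $H/72$ when $c_1$ is small. \qed

\subsection{Proof of Theorem \ref{thm:op}}

As explained in Section~\ref{sec:intro}, we may use the invariant norm $\|A\|=\max(\|A\|_{a\to b},\|A^T\|_{a\to b})$. Note that $k^2\le p$.

For the lower bound we apply \eqref{eq:alpha}. An $s\times s$ block with entries $k/s$, where $s=k^2$ or $s=p$, belongs to $\cK_k$ and has rows of length at most one. Its norm is $ks^{-d}$. A single column containing $k$ ones also qualifies, and its norm is $\max(k^{1/b},k^{1-1/a})$. Thus $\psi\le CL\rho$ for every estimator.

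For the upper bound it suffices, by Theorem~\ref{thm:main}, to show that $\cE(\cK_k,1)\le CL^{5/2}\psi$. Consider the auxiliary experiment $Y=A+2Z$, where $A\in\cK_k$ and $Z$ has independent standard Gaussian entries. It satisfies the hypothesis of Lemma~\ref{lem:fano} with $\sigma=1$. By a union bound, with probability at least $0.95$,
\[
|x^TZy|\le C\sqrt{st\max(s,t)L}
\]
for all $s,t$ and all $x,y\in\{0,\pm1\}^p$ with support sizes $s$ and $t$. Choose $\hat A\in\cK_k$ such that $(Y-\hat A)/2$ satisfies these inequalities. On the same event, $\Delta=\hat A-A$ obeys
\[
|x^T\Delta y|\le C\sqrt L\,\min(kt,\ s\sqrt t)
\]
whenever the two supports have sizes at most $s$ and $t$, in either order, with $t\le s$.

Sort the coordinates of a unit vector in $\ell_r$ by decreasing magnitude. The part with ranks $2^i,\dots,2^{i+1}-1$ is $2^{-i/r}$ times a convex combination of $\{0,\pm1\}$ vectors with support size at most $2^i$. There are at most $CL$ parts. Applying this in $\ell_a$ and in the dual of $\ell_b$ gives
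\[
\|\Delta\|\le CL^{5/2}\max_{1\le t\le s\le p}\min(kt,s\sqrt t)\,s^{-\gamma}t^{-\delta},
\]
where the maximum is also over both assignments $\{\gamma,\delta\}=\{1/a,1-1/b\}$. Here $\gamma+\delta=1+d$.

If $t\ge k^2$, the expression being maximized is at most $kt^{-d}\le\max(kp^{-d},k^{1-2d})$. If $t\le k^2$, use $\min(kt,s\sqrt t)\le(kt)^{1-\gamma}(s\sqrt t)^\gamma$. The expression is then at most
\[
k^{1-\gamma}t^{1-\gamma/2-\delta}\le\max(k^{1-\gamma},k^{1-2d}).
\]
So $\|\Delta\|\le CL^{5/2}\psi$ with probability at least $0.95$, and Lemma~\ref{lem:fano} gives the claim. \qed

\subsection{Proof of Propositions \ref{prop:sharp} and \ref{prop:trace}}

\noindent\textbf{Proof of Proposition~\ref{prop:sharp}.} Take disjoint index sets $G_1,\dots,G_m$ with $|G_j|=4^j$ and $m\ge cL$. Define
\[
\|A\|=\sum_{j=1}^m2^{-j}\Big(\sum_{u\in G_j}a_{uu}^2\Big)^{1/2}\ \ge\ \sum_{j=1}^m4^{-j}\sum_{u\in G_j}|a_{uu}| .
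\]
Give the variances independent uniform priors on $1\pm c/\sqrt n$. Each has Bayes absolute error at least $c'/\sqrt n$, so $\cR(\cF)\ge c'm/\sqrt n$.

Now let $\sigma=n^{-1/2}$ and $\|A\|_F\le\sigma\sqrt h$. The groups with $4^j>h/16$ contribute at most $8\sigma$ to $\|A\|$, and we approximate them by zero. For each other group, use a net of Euclidean accuracy $\sigma4^j/\sqrt h$ with at most $(3h/4^j)^{4^j}$ points. These groups contribute an error of at most $\sigma$. The logarithm of the size of the product net is at most $\sum_{4^j\le h/16}4^j\log(3h/4^j)\le h$. Thus $\varepsilon(h;\Theta,\sigma)\le9\sigma$. \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:trace}.} In the experiment $Y=A+2Z$, the estimator $Y$ has expected loss at most $2\sqrt p$. Lemma~\ref{lem:fano} gives the first claim.

For the second, compare $\Sigma=I_p$ with $\Sigma=I_p+\eta\Pi$. Here $\eta=c_1/\sqrt n$, and $\Pi$ is the adjacency matrix of a uniformly random perfect matching between the two halves of the coordinates. The inverse of $I_p+\eta\Pi$ lies in $\cG(k)$ and has trace $p/(1-\eta^2)\ge p+c_1^2p/n$.

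Let $N_\ell$ be the number of $\ell$-cycles of a uniform permutation of $p/2$ points, and put $z_\ell=(1-\eta^{2\ell})^{-n}$. The $\chi^2$ divergence of the mixture from the null satisfies
\[
1+\chi^2=\E\det(I_p-\eta^2\Pi\Pi')^{-n/2}=\E\prod_\ell z_\ell^{N_\ell}\le\exp\Big(\sum_\ell\frac{z_\ell-1}{\ell}\Big)\le e^{Cc_1^2}.
\]
The first inequality holds because the joint factorial moments of the $N_\ell$ are at most those of independent Poisson variables with means $1/\ell$. For small $c_1$ the two hypotheses are within total variation distance $1/2$, and Le Cam's method gives $\cR(\cG(k))\ge cp/n$. \qed

\end{document}
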